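# Second-Order Asymptotics of Correlated Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graphs on $n$ vertices have edge attributes that are correlated through a hidden relabeling. Each pair of corresponding edges has mutual information $I$ and information variance $V$. For Gaussian and dense binary edges, the threshold for recovering most labels is known to be $I\sim 2\log n/n$. We determine the optimal probability of success at the threshold itself, for general edge distributions under a regularity condition. For every target fraction of correct labels in $(0,1)$, it equals
$$\Phi\left(\frac{\binom n2 I+H_n-\log n!}{\sqrt{\binom n2V}}\right)+o(1),$$
where $H_n$ is the entropy that remains near the true labeling. For finite alphabets we give a single-letter formula for the growth exponent of $H_n$, outside one boundary case. The term is negligible for weakly dependent edges. For graphs subsampled from a parent of constant density it is $n^{\kappa+o(1)}$ with an explicit $\kappa\in(1/2,1)$, so matching succeeds polynomially many standard deviations below $\log n!$.

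## I. Introduction

A network released without user names can often be re-identified by comparing it with a labeled network on the same users. This task, called graph matching, also arises in computational biology and computer vision. Its standard model is a correlated pair of Erdős–Rényi graphs, in which corresponding edges carry dependent attributes.

Shirani, Garg and Erkip [1] studied this model for general finite alphabets. Their main theorem [1, Theorem 4] is a sufficient condition for labeling all but $o(n)$ vertices correctly. It requires in particular that $I\ge 4\log n/(n-1)$, while their converse requires $I\ge(2-o(1))\log n/n$.

Wu, Xu and Yu [2] proved that the constant 2 is correct for Gaussian weights and for binary graphs with parent density $n^{-o(1)}$. They also showed that no positive fraction of the labels can be recovered below it. Ganassali [3] independently found the Gaussian threshold for exact recovery. Later work covers several graphs [4] and vertex attributes [5]. For polynomially sparse graphs there is no jump from nothing to almost everything [2], and the recoverable fraction is described in [6], [7].

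These results locate the jump up to a factor $1+o(1)$. In this work we resolve the transition. The analogy with channel coding suggests the normal approximation of [8] for a code with $n!$ messages. That prediction is correct for some edge distributions and wrong for others, including the standard dense binary model. The contributions are as follows.

- We prove matching achievability and converse bounds on the probability of success for every regular edge distribution at the threshold (Theorems 1 and 2).
- We find the exponent of the correction $H_n$ as the value of a convex program over joint types (Theorem 3), and apply it to the subsampling and erasure models.
- We show that the correction is negligible for weakly dependent edges (Theorem 4). For Gaussian weights with correlation $\rho$, the transition is centered at $n\rho^2=4\log n-4$ and has width of order $\sqrt{\log n/n}$.

Several tools come from earlier work. Cycle decompositions of the kind in Lemma 2 appear in [2], [9]. Controlling the true score once for each set of moved vertices follows [2], [10]. The posterior mass of balls is studied in [4], [6]. Polynomial error counts were found for Gaussian database alignment in [10], and the exponent $E_\theta$ below is a rescaled Lapidoth–Pfister measure of dependence [11].

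Sections II and III give the notation and the model, and Section IV develops the tools. Sections V and VI prove achievability and the converse. Section VII evaluates $H_n$, and Section VIII concludes.

## II. Notation

Logarithms are natural, $N=\binom n2$, $x_+=\max(x,0)$, and $\Phi$ is the standard normal distribution function. We write $\phi(t)=t\log t-t+1\ge0$. The mutual information of a joint law $T$ is $I(T)$. The Hamming distance between permutations is $d(\pi,\pi')$, and $d(\pi)=d(\pi,\mathrm{id})$. A ball of radius $k$ contains at most $n^k$ permutations. The letters $c,C$ denote positive constants independent of $n$. Inequalities are asserted for large $n$, and $0/0=0$.

## III. Problem Formulation

Let $P=P^{(n)}$ be a law on $\mathcal X\times\mathcal Y$. The alphabets may depend on $n$ and need not be finite. Put $Q=P_X\times P_Y$, $L=dP/dQ$, $\imath=\log L$, and
$$I=\mathbb E_P\,\imath,\qquad V=\operatorname{Var}_P\imath,\qquad \chi=\mathbb E_Q(L-1)^2 .$$

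**Definition 1 (Correlated Pair).** The labeling $\Pi$ is a uniform permutation of $[n]$. Given $\Pi=\pi$, the pairs $(A_e,B_{\pi e})$, indexed by the $N$ unordered vertex pairs $e$, are i.i.d. with law $P$.

Let $\mathbb Q$ be the law of two independent graphs with the same marginals. Given $\Pi=\pi$, the density of $(A,B)$ with respect to $\mathbb Q$ is $L_\pi=\prod_eL(A_e,B_{\pi e})$.

**Definition 2 (Matching Strategy).** A strategy is an estimator $\hat\pi(A,B)$ with values in the permutations. We write $\mathrm{Succ}_n(\beta)$ for the largest possible probability that $\hat\pi$ agrees with $\Pi$ on at least $\beta n$ vertices. As in [1], the sequence $P^{(n)}$ is *achievable* if some strategy has $\mathbb E\,d(\hat\pi,\Pi)=o(n)$.

**Definition 3 (Regular and Critical Sequences).** The sequence is *regular* if $0<\chi<\infty$, $\chi\le n^{o(1)}I$ and $V\ge cI$. It is *critical* if $nI=(2+o(1))\log n$.

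The bound on $\chi$ holds whenever $L\le n^{o(1)}$, so it extends the dense regime of [2] to general alphabets. It differs from the side condition in [1], and it excludes the polynomially sparse models of [6], [7], which have no jump.

**Definition 4 (Residual Entropy).** Let
$$Z_k(\pi)=\sum_{d(\pi',\pi)\le k}L_{\pi'},\qquad F_k=\log\frac{Z_k(\Pi)}{L_\Pi},\qquad H_n=\mathbb E F_{n/2}.$$
Thus $e^{-F_k}$ is the share of the true labeling in the posterior mass of the ball around it. We also define
$$x_n=\frac{NI+H_n-\log n!}{\sqrt{NV}}.$$

## IV. Likelihoods of Permuted Graphs

Throughout this section the sequence is regular and critical. By symmetry we may usually condition on $\Pi=\mathrm{id}$. Put $b=1+4\log(\chi/I)$. Since $I\le\chi$, we have $1\le b=o(\log n)$.

**Lemma 1.** We have $\mathbb E_P|\imath|^j\le Cb^{j-1}I$ for $j=2,3$. For $0\le\lambda\le1/2$,
$$\log\mathbb E_Pe^{-\lambda\imath}\le-\lambda I+C\lambda^2V,\qquad \log\mathbb E_Pe^{\lambda\imath}\le C\lambda e^{2\lambda b}I .$$

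*Proof.* Appendix A. ∎

We fix the parameters
$$w=\frac{\log^2n}{nV},\qquad\varepsilon=w^{-2},\qquad r=\varepsilon n .$$
Since $cI\le V\le CbI$, we have $w\to\infty$ and $cn/\log^2n\le r=o(n)$.

A kernel $K\in L^2(Q)$ defines an operator from $L^2(P_Y)$ to $L^2(P_X)$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put $\|K\|_{(q)}=(\sum_j\sigma_j^q)^{1/q}$.

**Lemma 2.** Let $(X_i,Y_i)$, $i\in[m]$, be i.i.d. with a product law, and let $K\ge0$. If a permutation $\tau$ of $[m]$ has $f$ fixed points, then
$$\mathbb E\prod_iK(X_i,Y_i)K(X_i,Y_{\tau i})\le\|K\|_{(2)}^{2f}\,\|K\|_{(4)}^{2(m-f)}.$$

*Proof.* The expectation factors over the cycles of $\tau$. A cycle of length $\ell$ contributes $\operatorname{tr}(KK^*)^\ell=\sum_j\sigma_j^{2\ell}$, which is at most $\|K\|_{(4)}^{2\ell}$ for $\ell\ge2$. ∎

Suppose that $\pi$ moves exactly the vertices of a set $S$, with $|S|=k$. The set $\mathcal E_S$ of pairs meeting $S$ has size $m_k=k(2n-k-1)/2$. The map $\pi$ permutes $\mathcal E_S$ and fixes at most $k/2$ of its elements. Write
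$$M_\pi=\prod_{e\in\mathcal E_S}L(A_e,B_{\pi e}),\qquad M_S=\prod_{e\in\mathcal E_S}L(A_e,B_e),$$
so that $L_\pi/L_{\rm id}=M_\pi/M_S$. The kernel $L$ has $\sigma_1=1$ and $\sum_{j\ge2}\sigma_j^2=\chi$. Hence, given $\Pi=\mathrm{id}$,
$$\mathbb EM_\pi=\mathbb E_{\mathbb Q}[M_SM_\pi]\le e^{\zeta},\qquad\zeta=n\chi+n^2\chi^2=n^{o(1)}.\tag{1}$$

The next lemma shows that labelings at intermediate distances carry negligible weight.

**Lemma 3.** There is $\gamma_0\in(0,1/2)$ such that for each fixed $\gamma\in(0,\gamma_0]$:

(a) with probability $1-O(e^{-r})$, $\ \sum_{r<d(\pi,\Pi)\le(1-\gamma)n}L_\pi\le e^{-r}L_\Pi$;

(b) with probability $1-o(1)$, $\ \sum_{d(\pi,\Pi)>(1-\gamma)n}L_\pi\le n!\,e^{n^{1/4}}$.

*Proof.* Appendix A. ∎

**Lemma 4.** Let $h(\pi,\pi')\ge0$ be functions of $(A,B)$ with $\sum_\pi h(\pi,\pi')\le M$ for every $\pi'$. Let each $\tilde L_{\pi'}$ be a probability density with respect to $\mathbb Q$. Then
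$$\mathbb E\sum_{\pi'}h(\Pi,\pi')\frac{\tilde L_{\pi'}}{L_\Pi}\le M.$$

*Proof.* The left side is at most $\frac1{n!}\mathbb E_{\mathbb Q}\sum_{\pi,\pi'}h(\pi,\pi')\tilde L_{\pi'}$. Sum over $\pi$ first. ∎

The mean $H_n$ can be much larger than $\sqrt{NV}$. The key fact is that the fluctuations around it are always smaller.

**Lemma 5.** We have $\mathbb E(F_{n/2}-F_r)^2=o(1)$, $\ 0\le H_n\le r\log n+o(1)$, and $\operatorname{Var}F_{n/2}=o(NV)$.

*Proof.* Appendix B. ∎

Now $\log Z_r(\Pi)=\log L_\Pi+F_r$, and $\log L_\Pi$ is a sum of $N$ independent copies of $\imath$. By Lemma 1 its Berry–Esseen error is $O(b^2/\sqrt{NV})=o(1)$. Since $NV\ge cn\log n$, Lemma 5 gives, for either sign,
$$\mathbb P\big(\log Z_r(\Pi)\ge\log n!\pm n^{1/3}\big)=\Phi(x_n)+o(1).\tag{2}$$

## V. Matching Erdős–Rényi Graphs

The strategy outputs the center of a heaviest ball, $\hat\pi\in\arg\max_\pi Z_r(\pi)$.

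**Theorem 1.** For every regular critical sequence, this strategy mislabels at most $2r=o(n)$ vertices with probability at least $\Phi(x_n)-o(1)$.

*Proof.* Suppose that $Z_r(\Pi)\ge n!\,e^{n^{1/3}}$ and that both events of Lemma 3 hold. Then the ball of radius $r$ around $\Pi$ carries more than half of $\sum_\pi L_\pi$. So does the ball around $\hat\pi$, and the two balls intersect. Apply (2). ∎

**Corollary 1.** Every regular sequence with $I\ge2\log n/(n-1)$ is achievable.

*Proof.* Replace each $B_e$ independently by an erasure symbol with probability $1-q$. This multiplies $I$ and $\chi$ by $q$, and $V$ by at least $q$, so regularity is preserved. Choose $q$ to make $I=2\log n/(n-1)$. Then $NI-\log n!\sim n$ and $NV=o(n\log^2n)$, so $x_n\to\infty$. ∎

## VI. Converse Results

No strategy does better, even if it needs only a small fraction of correct labels.

**Theorem 2.** For every regular critical sequence and every fixed $\beta\in(0,1)$,
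$$\mathrm{Succ}_n(\beta)=\Phi\left(\frac{NI+H_n-\log n!}{\sqrt{NV}}\right)+o(1).$$
In particular, the sequence is achievable if and only if $x_n\to+\infty$.

*Proof.* Theorem 1 gives the lower bound. For the upper bound, fix a strategy, which we may take to be deterministic. Let $\gamma=\min(\gamma_0,\beta^2/2)$ and $\eta=2e^{-n^{1/3}}$. Define
$$\mathcal A=\{\pi:\ d(\pi,\hat\pi)\le(1-\beta)n,\ \ Z_{(1-\gamma)n}(\pi)\le\eta\, n!\},\qquad L(\mathcal A)=\sum_{\pi\in\mathcal A}L_\pi .$$

If $L(\mathcal A)>0$, draw $\pi,\pi'$ independently from $\mathcal A$ with weights proportional to $L_\pi$. Their expected number of agreements is at least $\sum_v\Pr(\pi v=\hat\pi v)^2\ge\beta^2n$. So they agree on at least $\gamma n$ vertices with probability at least $\beta^2/2$. By the definition of $\mathcal A$, this probability is at most $\eta\,n!/L(\mathcal A)$. Therefore
$$\mathbb P(\Pi\in\mathcal A)=\mathbb E_{\mathbb Q}L(\mathcal A)/n!\le2\eta/\beta^2=o(1).$$

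If the strategy succeeds and $\Pi\notin\mathcal A$, then $Z_{(1-\gamma)n}(\Pi)>\eta\,n!$. By Lemma 3(a) and (2), this has probability at most $\Phi(x_n)+o(1)$. ∎

## VII. Evaluating the Residual Entropy

### A. A Single-Letter Exponent

For a law $T$ on a finite set $\mathcal X\times\mathcal Y$, put $\bar D(T)=nD(T\|P)/\log n$ and $\bar I(T)=nI(T)/\log n$. Define
$$E_\theta=\min_T\,[\bar D(T)+\theta\bar I(T)],\qquad \kappa_n=\max\{1-\bar D(T):\ \bar D(T)+\bar I(T)\le1\}.$$
Informally, about $n^{1-\bar D(T)}$ vertices have a pair of adjacency rows with joint type near $T$. These vertices are confused with each other when there are more than $n^{\bar I(T)}$ of them.

**Theorem 3.** Consider a regular critical sequence on finite alphabets of any size.

(i) If $\limsup E_1<1$, then $H_n=n^{\kappa_n+o(1)}$.

(ii) If $\liminf E_1>1$, then $H_n\to0$.

(iii) In all cases, $H_n\le n^{(1-E_\theta)_+/(1-\theta)+o(1)}$ for each fixed $\theta\in(0,1)$.

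*Proof.* Appendix C. ∎

### B. Weakly Dependent Edges

For weakly dependent edges, exponents are too coarse. At the corresponding signal strength, the number of errors in Gaussian planted matching jumps to about $\sqrt n$ [10], which has the same exponent as $\sqrt{NV}$. The next theorem needs a count that is accurate to a constant factor per vertex, and it rests on the inequality $e<4$.

**Theorem 4.** Let the sequence be critical, with $\mathbb E_Q|L-1|^3=o(1/n)$. Then it is regular, and for every $\beta\in(0,1)$,
$$\mathrm{Succ}_n(\beta)=\Phi\left(\frac{NI-\log n!}{\sqrt{2n\log n}}\right)+o(1).$$

*Proof.* Appendix D. ∎

The hypothesis holds when all marginal probabilities are bounded below, since Pinsker's inequality then gives $|L-1|\le C\sqrt I$. It also holds for standard Gaussian weights with correlation $\rho$, where $\mathbb E_Q|L-1|^3=O(|\rho|^3)$ and $NI=n^2\rho^2/4+O(\log^2n)$. For fixed $x$ we obtain
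$$n\rho^2=4\log n-4+x\sqrt{32\log n/n}\quad\Longrightarrow\quad\mathrm{Succ}_n(\beta)\to\Phi(x).$$

### C. Matching under the Subsampling and Erasure Models

In the *subsampling model*, two graphs independently keep each edge of a parent $G(n,p)$ with probability $s=s_n$. Fix $p\in(0,1)$ and put $h_p=\log(1/p)-1+p$. Let $y_p$ be the root in $(\sqrt p,1)$ of $\phi(y)+p\,\phi(y/p)=h_p/2$, and set
$$\kappa(p)=1-2\phi(y_p)/h_p .$$

**Corollary 2.** We have $1/2<\kappa(p)<1$, and $H_n=n^{\kappa(p)+o(1)}$ for every critical choice of $s_n$. Suppose that $NI=\log n!-n^a$ with $a<1$ fixed. Then the sequence is achievable if $a<\kappa(p)$, and $\mathrm{Succ}_n(\beta)\to0$ for all $\beta>0$ if $a>\kappa(p)$.

For example, $\kappa(1/2)\approx0.77$.

In the *erasure model*, the first graph is $G(n,p)$ and the second keeps each of its edges with probability $s=s_n$. Both behaviors occur in this model.

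**Corollary 3.** Fix $p\in(0,1)$ and let $s_n$ be critical. If $p>4e^{-3}$, then $\mathrm{Succ}_n(\beta)=\Phi\big((NI-\log n!)/\sqrt{NV}\big)+o(1)$. If $p<4e^{-3}$, there is $a>1/2$ such that $NI\ge\log n!-n^a$ suffices for achievability.

*Proof of Corollaries 2 and 3.* Appendix E. ∎

## VIII. Conclusion

For regular edge distributions, the optimal probability of matching at the threshold has a Gaussian profile. Its center lies below $\log n!$ by the residual entropy $H_n$. When $H_n=o(\sqrt{NV})$ the resulting formula is fully explicit. When $H_n$ is larger we have evaluated only its exponent, and in the boundary case $E_1\to1$ we have only upper bounds on it. The strategy uses exhaustive search, and we make no claim about efficient algorithms.

## Appendix A. Proofs of Lemmas 1 and 3

**Lemma 1.** Recall that $I=\mathbb E_Q\phi(L)$. For $j=2,3$,
$$t|\log t|^j\le Cb^{j-1}\phi(t)\quad(t\le e^b),\qquad t^{3/2}\log^jt\le Ce^{-b/4}(t-1)^2\quad(t>e^b).$$
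Since $e^{-b/4}\chi\le I$, these give the moment bounds and also $\mathbb E_P[\imath^2\max(1,L^\lambda)]\le Cbe^{\lambda b}I$.

On $[0,1]$ we have $\sqrt t\log^2t\le C\phi(t)$. Hence $\mathbb E_P[\imath^2\max(1,L^{-\lambda})]\le V+I^2+CI\le CV$. Both exponential bounds now follow from $e^x\le1+x+\frac12x^2\max(1,e^x)$. ∎

**Lemma 3(a).** Take $\Pi=\mathrm{id}$ and $\delta=w^{-1/4}$. For $|S|=k$, the Chernoff bound with $\lambda=c\delta I/V$ gives
$$\mathbb P\big(\log M_S\le(1-\delta)m_kI\big)\le e^{-c\delta^2m_kI^2/V}\le e^{-ck\sqrt w}.$$
For $k>r$ there are at most $(ew^2)^k$ such sets. So, with probability $1-O(e^{-r})$, every $S$ with $r<k\le(1-\gamma)n$ satisfies
$$\log M_S\ge(1-\delta)m_kI\ge(1+\gamma/2)k\log n .$$
By (1), the expectation of $\sum_{r<d(\pi)\le(1-\gamma)n}L_\pi/L_{\rm id}$ on this event is at most $\sum_{k>r}e^\zeta n^{-\gamma k/2}\le e^{-2r}$. Apply Markov's inequality. ∎

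**Lemma 3(b).** At most $n!/j!$ permutations have exactly $j$ fixed points. If $J$ is the fixed set of $\pi$, then $L_\pi=M_\pi\prod_{e\subset J}L(A_e,B_e)$, and the two factors are independent. For $j\le1/\chi$ this gives $\mathbb EL_\pi\le e^\zeta(1+\chi)^{j^2/2}\le e^{\zeta+j/2}$.

For $1/\chi<j<\gamma n$, put $u=\log(e^2n/j)=o(\log n)$ and $\lambda=4u/\log n$. Then $2\lambda b\le u/2$, so $je^{2\lambda b}I\le C\sqrt\gamma\log n$. If $\gamma_0$ is small enough, Lemma 1 gives
$$\mathbb P\Big(\prod_{e\subset J}L(A_e,B_e)\ge n^{j/2}\Big)\le\exp\big(-\lambda j(\tfrac12-C\sqrt\gamma)\log n\big)\le e^{-ju}.$$
There are at most $e^{j(u-1)}$ sets $J$ of size $j$. So, with probability $1-o(1)$, all these permutations satisfy $L_\pi\le n^{j/2}M_\pi$.

Since $j\ge n^{1-o(1)}$ in this range, $n^{j/2}/j!\le e^{-j}$. On the last event the sum in (b) therefore has expectation at most $Ce^\zeta n!$. Markov's inequality finishes the proof. ∎

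## Appendix B. Proof of Lemma 5

Take $\Pi=\mathrm{id}$ and write $F=F_{n/2}$. Since $\mathbb E[L_\pi/L_{\rm id}]\le1$,
$$F_k\ge0,\qquad\mathbb Ee^{F_k}\le n^k,\qquad\mathbb EF_k\le k\log n.\tag{3}$$
In particular $\mathbb EF^4$ is polynomially bounded. Lemma 3(a) and the Cauchy–Schwarz inequality give $\mathbb E(F-F_r)^2=o(1)$. The bound on $H_n$ follows.

Fix a vertex $v$, and let $\mathcal B$ be the set of $\pi$ with $\pi v=v$ and $d(\pi)\le2r$. Define
$$R_\pi=\prod_{e\not\ni v}\frac{L(A_e,B_{\pi e})}{L(A_e,B_e)},\qquad G_v=\log\sum_{\pi\in\mathcal B}R_\pi,\qquad\mu(\pi)=R_\pi e^{-G_v}.$$
For $\pi\in\mathcal B$, none of these depends on the edges at $v$. The Efron–Stein inequality [12, Section 3.1], applied to the independent blocks $\{(A_{uv},B_{uv}):u<v\}$, gives $\operatorname{Var}F\le\sum_v\mathbb E(F-G_v)^2$. Since $nV=\sqrt\varepsilon\log^2n\to\infty$, it suffices to prove
$$\mathbb E(F-G_v)^2\le C+C\varepsilon\log^2(1/\varepsilon)\log^2n.\tag{4}$$
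We repeatedly use that $\mathbb Ee^\xi\le1$ implies $\mathbb E\xi_+^2\le2$.

**Upper deviations.** Let $Z^v(\pi)$ be the part of $Z_{2r}(\pi)$ with $\pi'v=\pi v$, and put $F^v=\log(Z^v(\Pi)/L_\Pi)$. With $\Delta=F_r-F^v$,
$$F-G_v=(F-F_r)+\Delta+(F^v-G_v).$$
Integrating over the edges at $v$ gives $\mathbb Ee^{F^v-G_v}\le1$.

Apply Lemma 4 with $\tilde L_{\pi'}=L_{\pi'}$ and $h(\pi,\pi')=\mathbf 1\{d(\pi,\pi')\le r\}L_\pi/Z^v(\pi)$. For fixed $\pi'$, the terms with a given value of $\pi v$ sum to at most 1. Hence $\mathbb Ee^\Delta\le n$.

Let $q_v$ be the fraction of $Z_r(\mathrm{id})$ carried by permutations that move $v$. Then $\sum_vq_v\le r$, so $\mathbb Eq_v\le\varepsilon$ by symmetry. Since $\Delta\le-\log(1-q_v)$, we get $\mathbb P(\Delta>\log2)\le2\varepsilon$. Therefore
$$\mathbb E\Delta_+^2\le1+4\varepsilon\log^2n+2\mathbb E(\Delta-\log n)_+^2\le5+4\varepsilon\log^2n .$$
This proves (4) for the positive part of $F-G_v$.

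**Lower deviations.** Put $\tilde L=(1-\varepsilon)L+\varepsilon$. Obtain the density $\tilde L_\pi$ from $L_\pi$ by using $\tilde L$ in the factors with $e\ni v$, and let $\tilde F=\log\sum_{\pi\in\mathcal B}\tilde L_\pi/L_{\rm id}$. Apply Lemma 4 with
$$h(\pi,\pi')=\mathbf 1\{d(\pi,\pi')\le2r,\ \pi v=\pi'v\}\,L_\pi/Z_{n/2}(\pi).$$
Here $M=1$ because $4r\le n/2$, so $\mathbb Ee^{\tilde F-F}\le1$. By Jensen's inequality,
$$G_v-\tilde F\le\sum_{\pi\in\mathcal B}\mu(\pi)\xi_\pi,\qquad \xi_\pi=\sum_{u\ne v}\log\frac{L(A_{uv},B_{uv})}{\tilde L(A_{uv},B_{\pi(u)v})}.$$
As $\mu$ is independent of the edges at $v$, it remains to bound $\mathbb E\xi_\pi^2$ for a fixed $\pi\in\mathcal B$. We split the sum into three parts.

1. The terms with $\pi u=u$ are independent copies of $\eta=\log(L/\tilde L)$ under $P$. Convexity of divergence gives $0\le\mathbb E\eta\le\varepsilon I$. On $\{L\ge1\}$ we have $0\le\eta\le\varepsilon\imath$. On $\{L<1\}$, the bound $\log^2(1+x)\le\min(x,x^2)$ gives $L\eta^2\le2\varepsilon(1-L)^2\le4\varepsilon\phi(L)$. So this part has second moment at most $C\varepsilon nV+(\varepsilon nI)^2$.

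2. The numerators with $\pi u\ne u$ contribute at most $2r$ independent copies of $\imath$. Their sum has second moment at most $2rV+(2rI)^2$.

3. Each denominator with $\pi u\ne u$ is evaluated at a pair with law $Q$, and is independent of all but at most two of the others. Put $\ell=\log(1/\varepsilon)$. Considering $L<1/2$ and $L\ge1/2$ separately gives $\log^2\tilde L\le C\ell^2\phi(L)$ and $0\le\tilde L-1-\log\tilde L\le C\ell\phi(L)$. Since $\mathbb E_Q\tilde L=1$, this part has second moment at most $C\ell^2(rI+r^2I^2)$.

Each bound is at most $C\varepsilon\ell^2\log^2n$, which proves (4). ∎

## Appendix C. Proof of Theorem 3

Delete all symbols of zero marginal probability.

**Step 1: the optimal type.** Let $\theta\in(0,1]$ and $\alpha=1/(1+\theta)$, and let $T$ attain $E_\theta$. Put
$$f=T_X/P_X,\qquad g=T_Y/P_Y,\qquad z=n^{-\alpha E_\theta/n}\ge e^{-\alpha I}.$$
For any probability densities $f'(x),g'(y)$, put $z'=\mathbb E_Q[L^\alpha(f'g')^{1-\alpha}]$. When $z'>0$, let $T'$ have $Q$-density $L^\alpha(f'g')^{1-\alpha}/z'$. Every law $R$ satisfies
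$$\alpha D(R\|P)+(1-\alpha)D(R\|f'g'Q)=D(R\|T')-\log z'.$$
The left side is at least $-\log z$, because $D(R\|f'g'Q)\ge I(R)$. Taking $R=T'$ gives
$$\mathbb E_Q[L^\alpha(f'g')^{1-\alpha}]\le z.\tag{5}$$
For $(R,f',g')=(T,f,g)$ the left side equals $-\log z$, so $z'=z$ and $T'=T$. Thus $(f,g)$ attains equality in (5). Together with the equality case of Hölder's inequality, this gives
$$\frac{dT}{dQ}=\frac{L^\alpha(fg)^{1-\alpha}}z,\qquad\mathbb E_{Y\sim P_Y}[L(x,Y)^\alpha g(Y)^{1-\alpha}]=zf(x)^\alpha,\tag{6}$$
and symmetrically for $g$.

The last expectation is at most 1 by Hölder's inequality, so $f,g\le e^I\le2$. By (6), the events $\{f(X)=0\}$ and $\{g(Y)=0\}$ coincide under $P$. If they had positive probability, data processing would give $\chi\ge1$. Since $\chi\to0$, we have $f,g>0$.

**Step 2: a kernel bound.** Let $\eta=1/\log n$, $\tilde f=(1-\eta)f+\eta$ and $\tilde g=(1-\eta)g+\eta$. Define
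$$K=L^\alpha(\tilde f\tilde g)^{1/2-\alpha},\qquad K_0=L^\alpha(fg)^{1/2-\alpha}.$$
By (6), $K_0\sqrt g=z\sqrt f$ and $K_0^*\sqrt f=z\sqrt g$. Schur's test gives $\sigma_1(K_0)\le z$, and likewise $\sigma_1(L^\alpha)\le1$. Since $\tilde f\ge f^{1-\eta}$ and $\tilde g\ge g^{1-\eta}$, we have $K\le K_0^{1-\eta}(L^\alpha)^\eta$. Hölder's inequality then gives $\sigma_1(K)\le z^{1-\eta}\le ze^{3/n}$.

The squared $L^2(Q)$ distance from $K$ to the rank-one kernel $(\tilde f\tilde g)^{1/2-\alpha}$ is at most $\chi/\eta^2$. So $\sum_{j\ge2}\sigma_j(K)^2\le n^{-1+o(1)}$. It follows that $\|K\|_{(2)}^2\le2$ and $\|K\|_{(4)}\le ze^{4/n}$. If $\pi$ moves exactly $S$ and $|S|=k$, Lemma 2 gives
$$\mathbb E_{\mathbb Q}K_\pi\le C^kz^{2m_k},\qquad K_\pi:=\prod_{e\in\mathcal E_S}K(A_e,B_e)K(A_e,B_{\pi e}).\tag{7}$$

**Step 3: upper bounds.** Take $\Pi=\mathrm{id}$ and put $U_S=M_S^{-1}\prod_{e\in\mathcal E_S}\tilde f(A_e)\tilde g(B_e)$. By (5), $\mathbb EU_S^{1-\alpha}\le z^{m_k}$. Let $\mathcal T$ be the event that
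$$U_S^{1-\alpha}\le z^{m_k}(e^2n/k)^k\quad\text{for all $S$ with }k=|S|>k_1 .$$
A union bound gives $\mathbb P(\mathcal T^c)\le2e^{-k_1}$.

We have $M_S^{1-\alpha}M_\pi^\alpha=U_S^{2\alpha-1}K_\pi$ on $\{M_S>0\}$, and $(2\alpha-1)/(1-\alpha)=(1-\theta)/\theta$. For $k_1<k\le r$ we also have $m_k\ge(n-r)k$. Hence (7) gives, uniformly in $\theta$,
$$\sum_{d(\pi)=k}\mathbb E\Big[\Big(\frac{L_\pi}{L_{\rm id}}\Big)^{\alpha}\mathbf 1_{\mathcal T}\Big]\le(Cn)^k\Big(\frac{e^2n}k\Big)^{\frac{k(1-\theta)}\theta}z^{\frac{m_k(1+\theta)}\theta}\le\Big(\frac{n^{1-E_\theta+o(1)}}{k^{1-\theta}}\Big)^{k/\theta}.\tag{8}$$
Since $\log(1+x)\le2x^\alpha$ and $x\mapsto x^\alpha$ is subadditive,
$$F_r\le F_{k_1}+2\sum_{k_1<d(\pi)\le r}(L_\pi/L_{\rm id})^\alpha.\tag{9}$$

Let $\theta$ be bounded away from 1, and take $k_1=n^{(1-E_\theta)_+/(1-\theta)+\delta}$ with $\delta>0$ fixed. The sum of (8) over $k$ tends to zero. By (3) and the Cauchy–Schwarz inequality, $\mathcal T^c$ contributes $o(1)$ to $\mathbb EF_r$. So $H_n\le k_1\log n+o(1)$. This proves (iii), even when $\theta$ varies with $n$ and stays bounded away from 1.

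For $\theta=1$ we have $2\alpha-1=0$, so (8) holds without the event $\mathcal T$. Taking $k_1=1$ in (9), where $F_1=0$, proves (ii).

**Step 4: duality.** Assume $E_1\le1-c_0$ with $c_0>0$, and let $T_0$ attain $E_1$. The function
$$D(T\|P)+I(T)=-H_T(X|Y)-H_T(Y|X)-\mathbb E_T\log P$$
is convex in $T$. So for $0\le t<c_0$, maximizing $1-\bar D$ subject to $\bar D+\bar I\le1-t$ is a strictly feasible convex program. Call its value $\kappa_n(t)$. Mixing an optimizer for $t=0$ with $T_0$ shows that $\kappa_n(t)\ge\kappa_n-t/c_0$.

The program has a Lagrange multiplier $\mu$, which is positive because $P$ is infeasible. Its optimizer therefore attains $E_\theta$ for $\theta=\mu/(1+\mu)$.

For $t=0$, duality gives $\kappa_n=(1-E_\theta)/(1-\theta)$. Evaluating the Lagrangian at $T_0$ gives $\mu c_0\le\kappa_n\le1$, so $\theta$ is bounded away from 1. Step 3 now yields $H_n\le n^{\kappa_n+o(1)}$.

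**Step 5: the lower bound.** Fix $t\in(0,c_0)$, let $T$ attain $\kappa_n(t)$, and put $R=dT/dP$. By (6), $R\le C\max(1,L^{-1/2})$. On $\{L\ge1/2\}$ this gives $R\log^2R\le C\phi(R)$. On $\{0<L<1/2\}$ it gives $LR\log^2R\le C\phi(L)$. Hence
$$\mathbb E_T\log^2R\le C\big(D(T\|P)+I\big)=O(\log n/n).$$
Fix a set $U$ of $\lfloor n/\log n\rfloor$ vertices and put $m=n-|U|$. By Chebyshev's inequality, the set $\mathcal G=\{dT^m/dP^m\le n^{\bar D(T)+t/2}\}$ satisfies $T^m(\mathcal G)\to1$.

Now let $\Pi$ be uniform. The rows $(A_{uv},B_{\Pi(u)\Pi(v)})_{u\notin U}$, for $v\in U$, are i.i.d. with law $P^m$. Mark each $v\in U$ independently with probability
$$n^{-\bar D(T)-t/2}\,\mathbf 1_{\mathcal G}\,dT^m/dP^m,$$
evaluated at its row. The marked set $S$ has expected size $\bar k=n^{1-\bar D(T)-t/2-o(1)}$. Given $S$, the marked rows are i.i.d. with law $\nu=T^m(\cdot\mid\mathcal G)$. The negative part of a log-likelihood ratio has mean at most 1 under the numerator law, so
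$$D\big(\nu\,\|\,(T_X\times T_Y)^m\big)\le\frac{mI(T)+1}{T^m(\mathcal G)}+\log\frac1{T^m(\mathcal G)}\le(\bar I(T)+o(1))\log n .$$

Let $\Gamma$ consist of $S$ and the values of $\Pi$ outside $S$. Given $\Gamma$, the labeling is uniform on $|S|!$ permutations. Form a reference law by replacing $\nu$ with $(T_X\times T_Y)^m$ on the marked rows, and $P$ with $Q$ on the pairs inside $U$ that meet $S$. Under this law, the distribution of $(A,B)$ does not depend on the values of $\Pi$ on $S$. Mutual information is at most the mean divergence from such a law, and $|U|I=O(1)$. Hence
$$I(\Pi;A,B\mid\Gamma)\le\bar k\,(\bar I(T)+o(1))\log n .$$
Using $\mathbb E\log|S|!\ge\bar k(\log\bar k-1)$ and $\bar I(T)\le1-\bar D(T)-t$, we obtain
$$H(\Pi\mid A,B,\Gamma)\ge\bar k\,(t/2-o(1))\log n\ge\bar k .$$

The permutations compatible with $\Gamma$ are within distance $n/2$ of each other. So the weights $L_\pi/Z_{n/2}(\pi)$ sum to at most 1 over them, and Gibbs' inequality gives $H(\Pi\mid A,B,\Gamma)\le H_n$. Thus $H_n\ge n^{\kappa_n-t/c_0-t/2-o(1)}$. Letting $t\downarrow0$ proves (i). ∎

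## Appendix D. Proof of Theorem 4

**Moments.** Let $X,X'\sim P_X$ and $Y,Y'\sim P_Y$ be independent. Write $\Lambda_1,\dots,\Lambda_4$ for $L(X,Y)$, $L(X',Y)$, $L(X',Y')$, $L(X,Y')$. The variables $\Lambda_i-1$ are centered and uncorrelated, with variance $\chi$.

Each function below differs from its quadratic Taylor polynomial at $(1,1,1,1)$ by at most $C\sum_i|\Lambda_i-1|^3$ on all of $[0,\infty)^4$. Indeed, this holds near that point, and each function is continuous with at most cubic growth. Put $\Omega=\prod_i\sqrt{\Lambda_i}$ and $\xi_i=\log\Lambda_i$. Up to errors $o(1/n)$, we obtain
$$I=\chi/2,\qquad V=\chi,\qquad\mathbb E_Q\sqrt L=1-I/4,\qquad\mathbb E\Omega=1-I,$$
$$\mathbb E[\Omega\xi_i]=0,\qquad\mathbb E[\Omega\xi_i\xi_j]=\chi\mathbf 1\{i=j\},\qquad\mathbb E[\Omega|\xi_i|^3]=0.\tag{10}$$
So the sequence is regular, $NV\sim2n\log n$ and $r=O(n/\log^2n)$. Lemma 5 gives $H_n=O(n/\log n)$.

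Along those $n$ with $NI<\log n!-n/100$, both sides of the claimed formula tend to zero by Theorem 2. We may therefore assume $NI\ge\log n!-n/100$, which implies
$$ne^{-nI/2}\le e^{1.01}<2.75.\tag{11}$$
It suffices to show that $F_r=o(\sqrt n)$ with probability $1-o(1)$. Lemma 5 then gives $H_n=o(\sqrt{NV})$, and Theorem 2 applies.

**Typical labelings.** Let $t=(\log n)^{1/3}$, $k_0=\sqrt n\,e^{-t/4}$ and $W_\pi(v)=\sum_{e\ni v}\imath(A_e,B_{\pi e})$. Call $\pi$ *typical* if $W_\pi(v)<-t$ for at most $k_0$ vertices $v$. By (11),
$$\mathbb P(W_\Pi(v)<-t)\le e^{-t/2}(\mathbb E_Q\sqrt L)^{n-1}\le2n^{-1/2}e^{-t/2}.$$
By Markov's inequality, $\Pi$ is typical with probability $1-o(1)$.

Take $\Pi=\mathrm{id}$, and let $\pi$ move exactly $S$, where $100k_0<k=|S|\le2r$. Then
$$\mathbb P(\mathrm{id}\text{ and }\pi\text{ typical},\ L_\pi\ge L_{\rm id})\le\mathbb E_{\mathbb Q}\big[\sqrt{L_{\rm id}L_\pi}\,\mathbf 1\{\mathrm{id}\text{ and }\pi\text{ typical}\}\big].\tag{12}$$
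For $v\in S$, split $W_\pi(v)=W^{\rm in}_\pi(v)+W^{\rm out}_\pi(v)$ according to whether the other endpoint lies in $S$. If $W_\pi(v)\ge-t$, then $W^{\rm out}_\pi(v)\ge-2t$ or $W^{\rm in}_\pi(v)>t$. With $\psi(x)=\frac1{20}+\mathbf 1\{x\ge-2t\}$, it follows that
$$\mathbf 1\{\pi\text{ typical}\}\le20^{k_0}\prod_{v\in S}\psi(W_\pi^{\rm out}(v))\Big(1+20e^{(W_\pi^{\rm in}(v)-t)/4}\Big).$$
The same bound holds for $\mathrm{id}$, with the same $S$. After inserting both bounds, the expectation in (12) factors over three groups of edges. The edges disjoint from $S$ contribute 1.

**Edges inside $S$.** Expand the products over $v$. The coefficients sum to $(1+20e^{-t/4})^{2k}=e^{o(k)}$. In each term, every factor $L(A_e,B_e)$ or $L(A_e,B_{\pi e})$ has an exponent $a\in[1/2,1]$.

By $L^a\le1-a+aL$, each term is bounded by a convex combination of subproducts of these factors. In a subproduct, an edge cycle with a missing factor has expectation 1, and a complete cycle has expectation at least 1. So each subproduct has expectation at most $e^\zeta$, as in (1). Since $\zeta=o(k)$, this group contributes at most $e^{o(k)}$.

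**Edges leaving $S$.** Put $m=n-k$, and consider the kernel $\mathcal K=\sqrt{L^{\otimes m}}\,\psi(\log L^{\otimes m})$ on pairs of rows. As $\pi$ has no fixed point in $S$, Lemma 2 bounds this contribution by $\|\mathcal K\|_{(4)}^{2k}$. Moreover,
$$\|\mathcal K\|_{(4)}^4=(\mathbb E\Omega)^m\ \mathbb E\prod_{i=1}^4\psi(\Xi_i),$$
where $\Xi$ is a sum of $m$ independent copies of $(\xi_1,\dots,\xi_4)$ under the law tilted by $\Omega/\mathbb E\Omega$.

By (10) and Lyapunov's theorem, $\Xi/\sqrt{m\chi}$ converges to a standard normal vector, uniformly for $n-2r\le m\le n$. Also $t=o(\sqrt{m\chi})$ and $rI=o(1)$. Therefore
$$\|\mathcal K\|_{(4)}^2=e^{-nI/2}\big(0.55^2+o(1)\big).$$

At most $n^k$ permutations move $k$ vertices, and $2.75\cdot0.55^2<0.84$. By (11), the sum of (12) over all $\pi$ in the stated range is at most
$$400^{k_0}\sum_{k>100k_0}0.9^k=o(1).\tag{13}$$

**Bounding $F_r$.** Call $\pi$ a *leader* if it is typical and no typical $\pi'$ with $100k_0<d(\pi,\pi')\le2r$ has $L_{\pi'}\ge L_\pi$. By (13), $\Pi$ is a leader with probability $1-o(1)$.

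Any two leaders in one ball of radius $r$ are within distance $100k_0$, so the ball contains at most $n^{100k_0}$ leaders. Apply Lemma 4 with $\tilde L_{\pi'}=L_{\pi'}$ and $h(\pi,\pi')=\mathbf 1\{\pi\text{ is a leader},\ d(\pi,\pi')\le r\}$. It gives
$$\mathbb E\big[e^{F_r}\mathbf 1\{\Pi\text{ is a leader}\}\big]\le n^{100k_0}.$$
Hence $F_r\le(100k_0+1)\log n=o(\sqrt n)$ with probability $1-o(1)$. ∎

## Appendix E. Proofs of Corollaries 2 and 3

In both models $L$ is bounded and $V\asymp I$, so the sequences are regular and $NV\asymp n\log n$. Only laws with $\bar D(T)\le3$ matter in the definitions of $E_\theta$ and $\kappa_n$. We use the identities $D(T\|P)=\sum P\,\phi(T/P)$ and $I(T)=\sum T_XT_Y\,\phi\big(T/(T_XT_Y)\big)$.

**Subsampling.** Here $P(1,1)=ps^2$, both marginals are Bernoulli$(ps)$, and $I\sim ps^2h_p$. If $\bar D(T)\le3$, then $T(1,1)=yps^2$ with $y=O(1)$. By data processing, both marginals of $T$ have mean $ps(1+o(1))$. The three other cells contribute $O(s^3)$ to $I(T)$. Thus
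$$\bar I(T)=\frac{2p\,\phi(y/p)}{h_p}+o(1),\qquad\bar D(T)\ge\frac{2\phi(y)}{h_p}+o(1).$$
Equality holds in the second relation when $T$ has the marginals of $P$.

The function $\phi(y)+\theta p\,\phi(y/p)$ is minimized at $y=p^{1-\alpha}$, where $\alpha=1/(1+\theta)$. So $E_\theta$ converges to
$$E^\infty_\theta=\frac{2(\alpha+(1-\alpha)p-p^{1-\alpha})}{\alpha h_p}=2(1-\alpha)\frac{\int_p^1(u-p)u^{-1-\alpha}\,du}{\int_p^1(u-p)u^{-2}\,du}<\frac{2\theta}{1+\theta}.$$
In particular $E_1^\infty<1$. The limiting convex program in $y$ is therefore strictly feasible, the root $y_p$ exists, and $\kappa_n\to\kappa(p)<1$.

Choose $\theta\in(0,1)$ with $y_p=p^{1-\alpha}$. Then
$$\kappa(p)=\frac{1-E_\theta^\infty}{1-\theta}>\frac1{1+\theta}>\frac12 .$$
Theorems 2 and 3(i) now give Corollary 2.

**Erasure.** Put $\ell=\log(1/p)$. Here $P(1,1)=ps$, $P(0,1)=0$ and $I\sim ps\ell$. If $\bar D(T)\le3$, then $T(0,1)=0$, $T_X(1)=p+o(1)$, and $T(1,1)=yps$ with $y=O(1)$. Thus
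$$\bar I(T)=2y+o(1),\qquad\bar D(T)\ge2\phi(y)/\ell+o(1),$$
with equality when $T_X=P_X$. It follows that $E_\theta\to2(1-p^\theta)/\ell$. There are three cases.

- If $p\ge1/4$, then $\lim E_1>1$, so $H_n\to0$.
- If $4e^{-3}<p<1/4$, take $\theta=(\log4)/\ell$ in Theorem 3(iii). The exponent is $(\ell-3/2)_+/(\ell-\log4)$, which is below $1/2$ because $\ell<3-\log4$.
- If $p<4e^{-3}$, the choice $y=1/4$ gives $\bar I\to1/2$ and $\bar D\to(3-\log4)/(2\ell)<1/2$. So $\lim E_1<1$ and $\liminf\kappa_n>1/2$, and Theorem 3(i) applies.

Theorem 2 completes the proof in each case. ∎
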